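# Interferometric Graph Transform with Negative Eigenvalues: Sharp Worst-Case Growth and Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Interferometric Graph Transform (IGT) for community labeling is non-expansive when its averaging operator is positive semidefinite. The normalized adjacency matrix on which it is built has this property only for disjoint unions of cliques. We study what holds on the other undirected graphs. For one-step averaging, maximal degree at most $\Delta$ and orthogonal weights of arbitrary width, the worst-case ratio between the norm of an IGT of order $N$ and that of its input has exact order $\min(N,\Delta)^{1/4}$. If the weights maximize the layer-wise IGT objective, this ratio is bounded by an absolute constant at every depth. The Lipschitz constant behaves very differently. For any odd number of averaging steps, its worst-case value is exactly $\sqrt{(4^{N+1}-1)/3}$, already for scalar features, and an exponentially small perturbation can change the representation by a constant fraction of the input norm.

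## 1 Introduction

The Interferometric Graph Transform of Grinsztajn, Leconte, Preux and Oyallon [1] is an unsupervised node representation. Each layer splits its input with an averaging operator $A_J$ and its complement $I-A_J$. The first part is sent to the output, and the second goes through a linear isometry and a modulus. The basic guarantee, [1, Prop. 1], is that the representation $S_J^N$ of order $N$ satisfies

$$\|S_J^NX\|\le\|X\|\qquad\text{and}\qquad\|S_J^NX-S_J^NY\|\le\|X-Y\|.\tag{1}$$

Here $A_J$ is the $J$-th power of the normalized adjacency matrix with self-loops of [5], and the proof of (1) uses that $A_J$ is positive semidefinite. This is true for even $J$. For odd $J$, it fails as soon as the graph contains an induced path on three nodes. The odd case matters: the block model analysis of [1] and its full-split experiments both use $J=1$. The filter $I-A_J$ then has norm up to 2, and the usual argument only gives (1) with a factor of order $2^N$.

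Our main contribution is to determine how far this factor can be improved. For the norm, it can be replaced by $O(N^{1/4})$ on every undirected graph, and we construct an example with $J=1$ which attains this order. The upper bound comes from a monotone quantity: although the filter is expansive, a full IGT layer never increases the Dirichlet energy.

We obtain two further results. First, the training objective of [1] removes the growth: for weights which maximize it, the first inequality of (1) holds up to an absolute constant, whatever the graph, width and depth. Second, for the Lipschitz constant and odd $J$, the exponential bound is exactly optimal. This is already so for scalar features, where there is nothing to learn. An IGT can thus be uniformly bounded and exponentially sensitive at the same time.

Sec. 3.1 recalls the IGT. Sec. 3.2 gives the growth of its norm, Sec. 3.3 treats learned weights, and Sec. 3.4 treats perturbations. The two extremal examples are computed in Sec. 4, and the remaining proofs are in the Appendix.

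## 2 Related Work

Non-expansiveness of scattering-type representations is normally deduced from a frame inequality for a single layer. This is the argument for the Scattering Transform [4], for the averaged scattering of [3], whose averagings are orthogonal projectors, and for the original IGT [2]. On graphs, [6, 7, 8] use wavelet frames. In particular, [7] proves non-expansiveness and energy decay for a large class of diffusion operators, all with spectrum in $[0,1]$. In our setting, the upper frame bound of $\{A_J,I-A_J\}$ can be arbitrarily close to 5. We know of no earlier bound for this case which is subexponential in the depth.

It is well known that the matrix of [5] can have negative eigenvalues [9, 10]. The work closest to our upper bound is that of Cai and Wang [9], who track the Dirichlet energy through the layers of a Graph Convolutional Network. We borrow the idea of following this quantity. Their filter is low-pass, and they bound the filter, the weights and the non-linearity separately. For the high-pass filter of an IGT, this loses a factor up to 4 per layer.

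We instead compare the Dirichlet energy of $|Z|$ with the signless form $\langle Z,(I+A_J)Z\rangle$, which is familiar from the spectral study of bipartiteness [11]. The comparison is a classical inequality of Perron–Frobenius type. Our observation is that it compensates for the expansion of $I-A_J$, and that its defect controls the output of the network.

## 3 Framework

**Notations.** For features, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The operator norm is $\|\cdot\|_{\rm op}$, the modulus $|\cdot|$ acts entrywise, and $t_+=\max(t,0)$. Graphs are finite, simple and undirected, with $n$ nodes and maximal degree at most $\Delta$. We write $\mathrm{Lip}$ for the Lipschitz constant with respect to the features, the weights being fixed.

### 3.1 Definition of the IGT

Let $\mathcal A$ be the adjacency matrix, and let $D$ be diagonal with entries $\pi_v=\deg(v)+1$. For $J\ge1$, set

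$$A_J\triangleq\big(D^{-1/2}(\mathcal A+I)D^{-1/2}\big)^J .$$

This matrix is symmetric, has nonnegative entries, and has its spectrum in $[-1,1]$. The *weights* are matrices $W_m\in\mathbb R^{k_m\times k_{m+1}}$ with $\|W_m\|_{\rm op}\le1$. They include the isometries and the low-rank weights of [1]. For $X\in\mathbb R^{n\times k_0}$, the IGT is defined by

$$U_0\triangleq X,\qquad U_{m+1}\triangleq|(I-A_J)U_mW_m|,\qquad S_J^NX\triangleq\{A_JU_0,\dots,A_JU_N\}.$$

**Lemma 1.** *If the graph is a disjoint union of cliques, then $A_1$ is an orthogonal projector. Otherwise, $\lambda_{\min}(A_1)\le-1/(3\Delta+3)$.*

*Proof.* In the first case, $A_1$ averages over each clique. In the second, there is an induced path on three nodes. Let $f$ equal $(1,-1,1)$ along this path and vanish elsewhere. Then $f^T(\mathcal A+I)f=-1$ and $f^TDf\le3\Delta+3$. ∎

Let $\beta\triangleq(-\lambda_{\min}(A_J))_+\le1$. Since $\|I-A_J\|_{\rm op}\le1+\beta$, we always have

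$$\mathrm{Lip}(S_J^N)^2\le\sum_{m=0}^N(1+\beta)^{2m}\le\frac{4^{N+1}-1}{3}.\tag{2}$$

### 3.2 Growth of the norm

We write $\mathcal E(U)\triangleq\langle U,(I-A_J)U\rangle$ for the Dirichlet energy. The next proposition shows that the layers stay bounded despite the negative eigenvalues.

**Proposition 1.** *For any graph, $J$, weights and $X$, and for all $m\geq0$,*

$$\mathcal E(U_{m+1})\le\mathcal E(U_m)-\mathcal E(A_JU_m)\qquad\text{and}\qquad\|U_m\|\le2\|X\|.$$

The output $S_J^NX$ collects $N+1$ layers, so this alone bounds $\|S_J^NX\|^2$ by $4(N+1)\|X\|^2$. Our main result is that the true order is $\sqrt N$.

**Proposition 2.** *For any graph, $J$, weights and $X$,*

$$\|S_J^NX\|^2\le\big(1+4\sqrt{N+1}\big)\|X\|^2 .$$

*Moreover, for $J=1$ and $L=\min(N,\Delta)$,*

$$\frac14\sqrt{L+1}\ \le\ \sup\frac{\|S_1^NX\|^2}{\|X\|^2}\ \le\ 1+4\sqrt{L+1},$$

*where the supremum is over graphs of maximal degree at most $\Delta$, weights of any width, and $X\ne0$. The lower bound holds with the same orthogonal matrix at every layer.*

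This has a consequence for the Expected IGT (E-IGT). For a random input, it is $\bar S^NX\triangleq\{\mathbb E\bar U_0,\dots,\mathbb E\bar U_N\}$, where $\bar U_0=X$ and $\bar U_{m+1}=|(\bar U_m-\mathbb E\bar U_m)W_m|$. In [1, Prop. 4], inequality (1) is used to bound the mean squared distance between the two transforms by $2\sigma^2$. For $J=1$, the right order is $\sqrt N\sigma^2$.

**Corollary 1.** *Fix the graph and the weights. If $A_J\mathbb EX=\mathbb EX$ and $\sigma^2=\mathbb E\|X-\mathbb EX\|^2<\infty$, then*

$$\big(\mathbb E\|S_J^NX-\bar S^NX\|^2\big)^{1/2}\le\big(\sqrt5\,(N+1)^{1/4}+1\big)\sigma .$$

*For $J=1$ and each $N\ge16$, there is an example with $\sigma>0$, orthogonal weights and dependent rows, for which the left side is at least $\big(\frac12(N+1)^{1/4}-1\big)\sigma$.*

### 3.3 Effect of the optimization procedure

In [1], the weights are learned one layer at a time, by solving

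$$\max_W\big\|A_J|(I-A_J)U_mW|\big\|\tag{3}$$

over matrices of a given size, subject to $W^TW=I$ or to $\|W\|_{\rm op}\le1$. The example behind Prop. 2 is far from solving (3): its rows are sparse, so that each averaging captures little energy. We show that this is necessary for growth.

Let $R_m\in\mathbb R^n$ be the vector of the Euclidean norms of the rows of $U_m$. We compare the local average of the norms, $A_JR_m$, with the local average of the features, $A_JU_m$.

**Proposition 3.** *Consider any graph, $J$, weights and $X$. If $\kappa\ge1$ and $\|A_JR_m\|^2\le\kappa\|A_JU_m\|^2$ for $1\le m\le N$, then*

$$\|S_J^NX\|\le129\sqrt\kappa\,\|X\|.$$

We have not optimized the constant. The order $\sqrt\kappa$ is optimal for $J=1$, as Sec. 4.1 shows.

**Corollary 2.** *Consider any graph, $J$, $N$ and $X$.*

1. *If each $W_m$ is feasible for (3), computed on $X$, and attains at least a fraction $\alpha\in(0,1]$ of the maximum, then $\|S_J^NX\|\le\frac{162}{\alpha}\|X\|$.*
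2. *If $k_1,\dots,k_N\le k$, then $\|S_J^NX\|\le129\sqrt k\,\|X\|$ for arbitrary weights.*

### 3.4 Sensitivity to perturbations

No such improvement exists for the second inequality of (1). In the next statement the features are scalar, so the only isometries are $\pm1$ and training has no effect.

**Proposition 4.** *Let $J$ be odd and $N\ge1$. Take scalar features and $W_m=1$.*

1. *The supremum of $\mathrm{Lip}(S_J^N)^2$ over complete bipartite graphs is $(4^{N+1}-1)/3$. Thus (2) is optimal.*
2. *There are a complete bipartite graph and inputs $X\ne0$ and $Y$ such that*
$$\|X-Y\|\le\Big(\frac34\Big)^N\|X\|\qquad\text{and}\qquad\|S_J^NX-S_J^NY\|\ge\frac1{40}\|X\|.$$

The second part rules out any modulus of continuity which is uniform in the graph and the depth. For wide networks, exponential sensitivity does not require a special graph.

**Proposition 5.** *Let $J$ be odd. Consider a connected graph with $n\ge3$ nodes such that $\gamma\triangleq(1-2/n)(1+\beta)>1$. Over orthogonal weights of width $(n+1)(N+1)$,*

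$$(\gamma-1)\gamma^N\le\sup\mathrm{Lip}(S_J^N)\le\sqrt{N+1}\,(1+\beta)^N .$$

This determines the exponential rate up to the factor $1-2/n$. By Lemma 1, for $J=1$ the assumption $\gamma>1$ holds on every connected graph with $n>6\Delta+8$.

## 4 Synthetic Examples

### 4.1 Complete multipartite graphs

We prove the lower bound of Prop. 2. If $L\le3$, a single node gives the ratio 1, which is enough. Otherwise, let $q=\lfloor\sqrt L\rfloor\ge2$. We build a signal which sends a fraction of order $1/q$ of its energy to the output at each layer, while it loses only a fraction of order $1/q^2$.

Take the complete multipartite graph with $q+1$ parts of $q$ nodes. It is regular of degree $q^2\le\Delta$. We only use features which are constant on each part, and we identify them with matrices having $q+1$ rows. This multiplies all norms by the same factor. Let $\Pi=I-\frac1{q+1}\mathbf 1\mathbf 1^T$. On these features, $A_1$ fixes the constants and multiplies the range of $\Pi$ by $(1-q)/(q^2+1)$. Hence

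$$I-A_1=\frac{q(q+1)}{q^2+1}\,\Pi .$$

Let $B$ be the matrix whose columns are $e_a-e_b$ for $1\le a<b\le q+1$, where $(e_a)$ is the canonical basis. Then

$$BB^T=(q+1)\Pi,\qquad|B|\,|B|^T=(q-1)I+\mathbf 1\mathbf 1^T,\qquad(\Pi|B|)(\Pi|B|)^T=(q-1)\Pi .$$

Two matrices of the same size whose rows have the same Gram matrix differ by an orthogonal factor on the right. So there is an orthogonal $W$ with

$$\Pi|B|W=\sqrt{\tfrac{q-1}{q+1}}\,B .$$

Choose $X=|B|$ and $W_m=W$ for all $m$. Each layer then reproduces its input up to a scalar: $U_m=\tau^{m/2}X$, where

$$\tau=\frac{q^2(q+1)^2}{(q^2+1)^2}\cdot\frac{q-1}{q+1}=\frac{1-q^{-2}}{(1+q^{-2})^2}\ge1-\frac3{q^2}.$$

Each column of $X$ has two entries equal to 1 and the others equal to 0. Its constant component therefore carries a fraction $2/(q+1)$ of its squared norm, and $\|A_1X\|^2\ge\frac2{q+1}\|X\|^2$. Since $N\ge q^2$ and $q\geq2$,

$$\frac{\|S_1^NX\|^2}{\|X\|^2}\ge\frac2{q+1}\sum_{m=0}^{q^2-1}\Big(1-\frac3{q^2}\Big)^m\ge\frac{2(1-e^{-3})}3\cdot\frac{q^2}{q+1}\ge\frac{q+1}4\ge\frac{\sqrt{L+1}}4 .$$

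This proves the lower bound. ∎

All the rows of $U_m$ have the same norm, so $\|A_1R_m\|=\|U_m\|$. Prop. 3 thus applies with $\kappa=(q+1)/2$, while the ratio above is at least $\kappa/2$. This shows that its dependence on $\kappa$ is optimal.

### 4.2 Complete bipartite graphs

We now prove Prop. 4. We use a sparse signal which decays slowly and makes the high-pass coefficients negative on most nodes. There, the modulus acts as a sign change, and an imbalance between the two sides nearly doubles at each layer.

**Reduction.** Fix a rational $p\in(0,1/2)$, and mark a fraction $p$ of each side of $K_{t,t}$. The signals which are constant on the four resulting cells form a space preserved by the IGT. Divide squared norms by $2t$, so that they do not depend on $t$.

As $t\to\infty$, $A_1$ converges on this space to the operator which assigns to each side the mean of the other side. So does $A_J$, because $J$ is odd. For fixed $N$ and fixed inputs, the IGT depends continuously on this operator. It is thus enough to prove both claims for the limit operator, with strict inequalities in the second.

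**Recursion.** On side $i\in\{1,2\}$, write $y_i$ for the value on unmarked nodes, $y_i+g_i$ for the value on marked nodes, and $\bar y_i=y_i+pg_i$ for the mean. Put $z_1=y_1-\bar y_2$ and $z_2=y_2-\bar y_1$. Provided that $g_i+z_i\ge0$, the next layer has

$$y_i'=|z_i|,\qquad g_i'=g_i+z_i-|z_i| .$$

Introduce

$$s=p(g_1+g_2)=-(z_1+z_2),\qquad h=p(g_1-g_2),\qquad\theta=z_1-z_2=2(y_1-y_2)+h .$$

If $s\ge0$, then $\chi\triangleq|z_2|-|z_1|$ equals $\operatorname{sign}(\theta)\min(|\theta|,s)$. Indexing these quantities by the depth, we get

$$h_{m+1}=h_m+p(\theta_m+\chi_m),\qquad\theta_{m+1}=-2\chi_m+h_{m+1}.\tag{4}$$

Let $X$ be the indicator of the marked nodes, so that $\|X\|^2=p$. Let $Y$ be obtained by adding $a>0$ on the first side and $-a$ on the second. Then $\|X-Y\|=a$, and the orbit of $Y$ starts from $g_1=g_2=1$, $h_0=0$ and $\theta_0=4a$.

At each order, the output of $X$ takes the same value on both sides. The two values for $Y$ differ by $|\bar y_1-\bar y_2|=|\theta_m+h_m|/2$. Hence

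$$\|S_J^NX-S_J^NY\|^2\ge\sum_{m=0}^N\Big(\frac{\theta_m+h_m}4\Big)^2.\tag{5}$$

**First claim.** Along the orbit of $X$, we have $g_i=(1-2p)^m$ and $z_i=-pg_i$. For $a$ small enough, the orbit of $Y$ therefore satisfies $g_i+z_i>0$ and $|\theta_m|<s_m$ up to depth $N$. Then $\chi_m=\theta_m$, and (4) is linear. As $p\to0$, its solution satisfies $\theta_m/a\to4(-2)^m$ and $h_m/a\to0$. The right side of (5), divided by $a^2$, tends to $\sum_{m\le N}4^m$. The reverse inequality is (2).

**Second claim.** Take $p=1/(100N)$, and choose $a$ so that $\theta_0=1.8p\cdot1.9^{-\lceil N/2\rceil}$. Then $a<(3/4)^N\sqrt p$. Let $\Theta_m=\max_{j\le m}|\theta_j|$.

We first check by induction that $g_i\in[0.9,1]$ and $\Theta_m\le5p$ up to depth $N$. Assume this up to depth $m<N$. At these depths, $s\in[1.8p,2p]$ and $|z_i|\le3.5p$, so the recursion applies. Each $g_i$ decreases by at most $7p$ per layer, and hence lies in $[0.93,1]$ at depth $m+1$. By (4),

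$$|h_{m+1}|\le2p(m+1)\Theta_m\le\frac{\Theta_m}{50}\le0.1p,\qquad|\theta_{m+1}|\le4.1p ,$$

which completes the induction.

These estimates and (4) also give

$$|\theta_{m+1}|\ge2\min(|\theta_m|,1.8p)-\Theta_m/50 .$$

Until $|\theta_m|$ reaches $1.8p$, it follows inductively that $\Theta_m=|\theta_m|$ and $|\theta_{m+1}|\ge1.9|\theta_m|$. Whenever $|\theta_m|\ge1.8p$, we have $|\theta_{m+1}|\ge3.5p$. Thus $|\theta_m+h_m|\ge1.7p$ for all $\lceil N/2\rceil\le m\le N$, and (5) yields

$$\|S_J^NX-S_J^NY\|^2\ge\frac N2\Big(\frac{1.7p}4\Big)^2>\frac p{1600}=\frac{\|X\|^2}{40^2}.\qquad∎$$

## 5 Conclusion

With one-step averaging, the two inequalities of (1) have different optimal replacements: a factor of order $N^{1/4}$ for the norm, and of order $2^N$ for the Lipschitz constant. Maximizing the layer-wise objective removes the first factor but not the second. These are worst-case statements about deep networks, and they do not affect the accuracies reported in [1] at small orders. If (1) is required, it suffices to use an even $J$, or to replace $A_1$ by the lazy operator $(I+A_1)/2$, in the spirit of [6].

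Two questions remain open. For odd $J\ge3$, we do not know whether the exponent $1/4$ is attained. For $J=1$, arbitrary weights of width $k$ and unbounded depth, Sec. 4.1 and Cor. 2 only place the worst-case norm ratio between the orders $k^{1/4}$ and $k^{1/2}$.

## 6 Appendix

### 6.1 Change of variables

Let $M=D^{-1/2}A_JD^{1/2}=(D^{-1}(\mathcal A+I))^J$ and $u_m=D^{-1/2}U_m$. The modulus commutes with a positive rescaling of the rows, so the IGT becomes

$$z_m=(I-M)u_m,\qquad y_m=z_mW_m,\qquad u_{m+1}=|y_m| .$$

We extend the weights by identities, so that these are defined for all $m$.

For a signal $f$ in these variables, $f(v)$ is its row at node $v$. Rows carry the Euclidean norm $\|\cdot\|_2$ and the dot product. Signals carry the inner product $\langle f,g\rangle=\sum_v\pi_vf(v)\cdot g(v)$. Then $\|u_m\|=\|U_m\|$ and $\|Mu_m\|=\|A_JU_m\|$, and $M$ is stochastic and self-adjoint.

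The measure $\omega(v,w)=\pi_vM_{vw}$ on ordered pairs of nodes is symmetric, with both marginals equal to $\pi$. We write $\int$ for summation against $\omega$. We have

$$\langle f,(I\pm M)f\rangle=\frac12\int\|f(v)\pm f(w)\|_2^2 ,$$

and the Dirichlet energy becomes $\mathcal E(f)=\langle f,(I-M)f\rangle$. Since the spectrum of $I-M$ lies in $[0,2]$,

$$\|(I-M)f\|^2\le2\mathcal E(f)\le4\|f\|^2.\tag{6}$$

### 6.2 Proofs

The next lemma identifies the Dirichlet energy lost in one layer.

**Lemma 2.** *Let $d_m=\mathcal E(Mu_m)$, and define $\ell_m$ by $\mathcal E(u_m)-\mathcal E(u_{m+1})=d_m+\ell_m$. Then*

$$\ell_m\ge2\int\big(z_m(v)\cdot z_m(w)\big)_+,\tag{7}$$

$$\ell_m\ge\int\Big(|y_m(v)|\cdot|y_m(w)|+y_m(v)\cdot y_m(w)\Big).\tag{8}$$

*In particular, $\ell_m\ge0$ and*

$$\sum_{m\ge0}(d_m+\ell_m)\le\mathcal E(u_0)\le2\|X\|^2.\tag{9}$$

*Proof.* Write $z=z_m$ and $y=y_m$. The factorization $(I-M)^2(I+M)=(I-M)(I-M^2)$ gives

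$$\langle z,(I+M)z\rangle=\mathcal E(u_m)-d_m .$$

Therefore

$$\ell_m=\frac12\int\Big(\|z(v)+z(w)\|_2^2-\big\||y(v)|-|y(w)|\big\|_2^2\Big).$$

For either choice of sign,

$$\big\||y(v)|-|y(w)|\big\|_2\le\|y(v)\pm y(w)\|_2\le\|z(v)\pm z(w)\|_2 .$$

With the plus sign, the integrand is nonnegative. With the minus sign, it is at least $4z(v)\cdot z(w)$. This proves (7). For (8), bound $\|z(v)+z(w)\|_2$ from below by $\|y(v)+y(w)\|_2$ and expand both squares. Summing over $m$ and using (6) gives (9). ∎

**Proof of Proposition 1.** The first inequality is $\ell_m\ge0$. By (6), it implies

$$\|u_{m+1}\|^2\le\|z_m\|^2\le2\mathcal E(u_m)\le2\mathcal E(u_0)\le4\|X\|^2.\qquad∎$$

**Proof of Proposition 2.** The lower bound was proved in Sec. 4.1. For the upper bounds, expand $\|u_m\|^2=\|Mu_m+z_m\|^2$. Then use $\|u_{m+1}\|\le\|z_m\|$ and the Cauchy–Schwarz inequality for the form $\mathcal E$:

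$$\begin{aligned}\|Mu_m\|^2&=\|u_m\|^2-\|z_m\|^2-2\langle Mu_m,(I-M)u_m\rangle\\&\le\|u_m\|^2-\|u_{m+1}\|^2+2\sqrt{d_m\,\mathcal E(u_m)} .\end{aligned}$$

Summing over $m$, and using Cauchy–Schwarz again with (9),

$$\|S_J^NX\|^2\le\|X\|^2+2\Big(2\|X\|^2\sum_{m=0}^N\mathcal E(u_m)\Big)^{1/2}.\tag{10}$$

Each $\mathcal E(u_m)$ is at most $2\|X\|^2$, which gives the factor $1+4\sqrt{N+1}$.

Now let $J=1$. The case $\Delta=0$ is trivial, so assume $\Delta\ge1$. We have $M_{vv}\ge1/(\Delta+1)$, and the diagonal terms of (7) give $\ell_m\ge2\|z_m\|^2/(\Delta+1)$. Since $M$ and $u_{m+1}$ have nonnegative entries,

$$\mathcal E(u_{m+1})\le\|u_{m+1}\|^2\le\|z_m\|^2\le\frac{\Delta+1}2\,\ell_m .$$

By (9), $\sum_m\mathcal E(u_m)\le(\Delta+3)\|X\|^2\le2(\Delta+1)\|X\|^2$. Inserting this in (10) gives the factor $1+4\sqrt{\Delta+1}$. ∎

**Proof of Corollary 1.** As in [3], summing the inequalities $\mathbb E\|\bar U_{m+1}\|^2\le\mathbb E\|\bar U_m\|^2-\|\mathbb E\bar U_m\|^2$ gives $\|\bar S^NX\|^2\le\mathbb E\|X\|^2$.

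Replacing $X$ by $X-\mathbb EX$ subtracts $\mathbb EX$ from the order 0 of both transforms and leaves the other orders unchanged. We may thus assume $\mathbb EX=0$. The upper bound then follows from Prop. 2 and the triangle inequality.

For the lower bound, take the example of Sec. 4.1 with $L=N$, and apply a uniformly random permutation to the rows of $|B|$. The rows of $\mathbb EX$ are equal, so $A_1\mathbb EX=\mathbb EX$. The norm $\|X\|$ is deterministic, and $0<\sigma\le\|X\|$. The IGT commutes with graph automorphisms, so $\|S_1^NX\|\ge\frac12(N+1)^{1/4}\|X\|$ for every permutation, whereas $\|\bar S^NX\|\le\|X\|$. ∎

To prove Prop. 3, we bound the output of a layer by the losses of two consecutive layers. Let $r_m(v)=\|u_m(v)\|_2$, so that $\|Mr_m\|=\|A_JR_m\|$.

**Lemma 3.** *For $m\ge1$ and $K>0$,*

$$\|Mu_m\|^2\le2d_m+\ell_m+8\ell_{m-1}+16K(d_m+d_{m-1})+\frac{64}K\|Mr_m\|^2 .$$

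*Proof.* Write $y=y_{m-1}$, $u=u_m=|y|$, $\mu=Mu$, $z=u-\mu$, $r=r_m$ and $\rho=Mr$. The entries of $u$ and $\mu$ are nonnegative. In this proof, the subscript $j$ denotes a feature coordinate.

*Step 1: coordinates which are not much larger than the local mean.* For a pair $(v,w)$, define the vector $b(v,w)$ by

$$b_j(v,w)=u_j(w)\,\mathbf 1\{u_j(w)\le K\mu_j(v)\},$$

and set $\xi=\int b(v,w)\cdot\mu(v)$. By construction, $\int\|b\|_2^2\le K\xi$.

Choose signs $\epsilon_j(w)\in\{-1,1\}$ with $y_j(w)=\epsilon_j(w)u_j(w)$, and put

$$g_j(w)=\mu_j(w)+\epsilon_j(w)(My)_j(w)=\sum_xM_{wx}\big(|y_j(x)|+\epsilon_j(w)y_j(x)\big)\ge0 .$$

Since $0\le b(v,w)\le u(w)$ entrywise, (8) gives $\int b(v,w)\cdot g(w)\le\langle u,g\rangle\le\ell_{m-1}$. Now decompose

$$\mu_j(v)=g_j(w)-\epsilon_j(w)(My)_j(w)+\big(\mu_j(v)-\mu_j(w)\big).$$

By (6), $\|My\|^2\le\|(I-M)Mu_{m-1}\|^2\le2d_{m-1}$. Moreover, $\int\|\mu(v)-\mu(w)\|_2^2=2d_m$. The Cauchy–Schwarz inequality thus yields

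$$\xi\le\ell_{m-1}+\sqrt{K\xi}\,\big(\sqrt{2d_{m-1}}+\sqrt{2d_m}\big)\le\ell_{m-1}+\frac\xi2+2K(d_m+d_{m-1}),$$

that is,

$$\xi\le2\ell_{m-1}+4K(d_m+d_{m-1}).\tag{11}$$

*Step 2: removing the pairs with a large row.* Consider the symmetric set

$$H=\{(v,w):r(w)\le16\rho(v)\text{ and }r(v)\le16\rho(w)\}.$$

For each $v$, Markov's inequality gives $\sum_wM_{vw}\mathbf 1\{r(w)>16\rho(v)\}\le1/16$. This also holds when $\rho(v)=0$, since the sum then vanishes. By Cauchy–Schwarz,

$$\int\mu(v)\cdot\mu(w)\,\mathbf 1\{r(w)>16\rho(v)\}\le\frac14\|\mu\|^2 .$$

The same bound holds with $v$ and $w$ exchanged. The product $\mu(v)\cdot\mu(w)$ is nonnegative, and its integral over all pairs is $\|\mu\|^2-d_m$. Hence

$$\int_H\mu(v)\cdot\mu(w)\ge\frac12\|\mu\|^2-d_m.\tag{12}$$

*Step 3: an upper bound on the same integral.* Since $u(v)\cdot u(w)\ge0$,

$$\mu(v)\cdot\mu(w)\le z(v)\cdot z(w)+u(w)\cdot\mu(v)+u(v)\cdot\mu(w).$$

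A coordinate with $u_j(w)>K\mu_j(v)$ contributes at most $u_j(w)^2/K$ to $u(w)\cdot\mu(v)$. Thus, on $H$,

$$u(w)\cdot\mu(v)\le b(v,w)\cdot\mu(v)+\frac{r(w)^2}K\le b(v,w)\cdot\mu(v)+\frac{16}K\rho(v)r(w).$$

We have $\int\rho(v)r(w)=\|\rho\|^2$. Using (7) and the symmetry of $H$, we obtain

$$\int_H\mu(v)\cdot\mu(w)\le\frac{\ell_m}2+2\xi+\frac{32}K\|\rho\|^2 .$$

Together with (11) and (12), this proves the lemma. ∎

**Proof of Proposition 3.** Let $T=\sum_{m=1}^N\|Mu_m\|^2$. Apply Lemma 3 with $K=128\kappa$, sum over $m$, and use (9):

$$T\le(2+32K)\sum_md_m+9\sum_m\ell_m+\frac T2\le2(2+32K)\|X\|^2+\frac T2 .$$

So $T\le(8+16384\kappa)\|X\|^2$. The order 0 adds at most $\|X\|^2$, and $9+16384\kappa\le129^2\kappa$. ∎

**Proof of Corollary 2.** For the first claim, let $k=k_{m+1}$, and let $O$ be a uniformly random $k\times k$ orthogonal matrix. Each entry of $|y_m(v)O|$ has expectation $c_kr_{m+1}(v)$, where $c_k$ is the mean absolute value of a coordinate of a uniform unit vector in $\mathbb R^k$. For a standard Gaussian vector $G$ in $\mathbb R^k$,

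$$\sqrt{2/\pi}=\mathbb E|G_1|=c_k\,\mathbb E\|G\|_2\le c_k\sqrt k .$$

Jensen's inequality then gives

$$\mathbb E\big\|M|y_mO|\big\|^2\ge kc_k^2\|Mr_{m+1}\|^2\ge\frac2\pi\|Mr_{m+1}\|^2 .$$

Every matrix $W_mO$ is feasible for (3), so $\|Mu_{m+1}\|^2\ge\frac{2\alpha^2}\pi\|Mr_{m+1}\|^2$. Prop. 3 applies with $\kappa=\pi/(2\alpha^2)$, and $129\sqrt{\pi/2}<162$.

For the second claim, let $1\le m\le N$. The entries of $u_m$ are nonnegative, so $r_m(v)$ is at most the sum of the entries of $u_m(v)$. Averaging gives

$$(Mr_m)(v)\le\|(Mu_m)(v)\|_1\le\sqrt k\,\|(Mu_m)(v)\|_2 ,$$

and Prop. 3 applies with $\kappa=k$. ∎

**Proof of Proposition 5.** The upper bound follows from (2). For the lower bound, we use $n$ auxiliary columns to impose the signs seen by the modulus in one further column.

*Step 1: an unstable sign pattern.* Let $\Lambda=I-M$. As $\gamma>1$, we have $\beta>0$, so $\Lambda$ has a unit eigenvector $\varphi$ with eigenvalue $1+\beta$. Choose a node $i$ with $\pi_i\varphi(i)^2\le1/n$. Let $Q$ be the self-adjoint isometry which changes the sign of a signal at $i$. Then

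$$\langle\varphi,\Lambda^{1/2}Q\Lambda^{1/2}\varphi\rangle=(1+\beta)\big(1-2\pi_i\varphi(i)^2\big)\ge\gamma .$$

The operator $Q\Lambda$ has the same nonzero eigenvalues as the self-adjoint operator $\Lambda^{1/2}Q\Lambda^{1/2}$. It therefore has a real eigenvector $\delta$ with eigenvalue $\gamma'\ge\gamma$. Since $\|\Lambda\delta\|=\gamma'\|\delta\|$, the triangle inequality gives $\|M\delta\|\ge(\gamma-1)\|\delta\|$.

*Step 2: an orbit with this sign pattern.* Let $p_j=\pi_j/\sum_v\pi_v$. The graph is connected and $n\ge3$, so $\sum_{v\ne j}\pi_v\ge2(n-1)>n\ge\pi_j$. Thus $p_j<1/2$. Let $C$ be the $n\times n$ matrix with columns $c_j=e_j-p_j\mathbf 1$. Then $|c_j|=(1-2p_j)e_j+p_j\mathbf 1$, so that

$$\Lambda|C|=\Lambda\operatorname{diag}(1-2p_j).$$

This matrix has the same range as $\Lambda$. By connectedness, that range is the orthogonal complement of $\mathbf 1$, which contains every $c_j$. Hence there is a matrix $F$ with $\Lambda|C|F=C$.

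Fix $\varepsilon\in(0,1)$, and put $f=Fe_i-(1-\varepsilon)e_i$. For $\zeta>0$ and $t_m=\zeta^mt_0>0$, define the $(n+1)\times(n+1)$ matrices

$$V_m=\begin{pmatrix}1-\varepsilon&0\\f/t_m&\zeta F\end{pmatrix}.$$

Choosing first $\zeta$ small and then $t_0$ large ensures that $\|V_m\|_{\rm op}\le1$ for all $m<N$. By construction,

$$\Lambda\,\big[\,|c_i|,\ t_m|C|\,\big]\,V_m=\big[\,c_i,\ t_{m+1}C\,\big].$$

With the weights $V_m$, the input $u_0=[\,|c_i|,\ t_0|C|\,]$ thus has the layers $u_m=[\,|c_i|,\ t_m|C|\,]$.

*Step 3: perturbation.* Add $a\delta$ to the first column of the input. The other columns are unaffected at every depth, because the upper right block of $V_m$ vanishes. The vector $c_i$ is strictly positive at $i$ and strictly negative elsewhere, so the modulus coincides with $-Q$ near $c_i$. For $a>0$ small enough, the perturbation at depth $N$ is therefore

$$a\big(-(1-\varepsilon)Q\Lambda\big)^N\delta=a\big(-(1-\varepsilon)\gamma'\big)^N\delta .$$

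By Step 1, the output of order $N$ alone gives $\mathrm{Lip}(S_J^N)\ge(\gamma-1)\big((1-\varepsilon)\gamma\big)^N$.

*Step 4: orthogonal weights.* By Halmos's dilation [12], any square matrix $V$ with $\|V\|_{\rm op}\le1$ is the upper left block of the orthogonal matrix

$$\begin{pmatrix}V&(I-VV^T)^{1/2}\\(I-V^TV)^{1/2}&-V^T\end{pmatrix}.$$

Append to both inputs $N$ blocks of $n+1$ zero columns, one for each layer. Let $W_m$ act as the dilation of $V_m$ on the original block together with the block of layer $m$, and as the identity elsewhere. Each appended block is still zero when it is used, so the original block evolves as in Steps 2 and 3. The other blocks can only increase the distance between the outputs. The width is $(n+1)(N+1)$, and letting $\varepsilon\to0$ ends the proof. ∎
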